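**A SHORT PROOF OF RUDAKOV'S Γ-COMPLETENESS CRITERION FOR FUNCTIONAL CATEGORIES**

Claude

*Autonomous unpublished manuscript*

UDC 519.95

This note concerns the algebraic approach to classification problems [1]. Within that approach, Rudakov [2] described two kinds of restrictions on an algorithm that transforms matrices. A symmetric restriction requires it to commute with a group of permutations of the entries. A functional restriction requires each output entry to be computed from a prescribed list of input entries, by a function that may be shared among several positions. The main result of [2], its Theorem 4, determines when an admissible functional restriction has the same bases as the symmetric restriction associated with it. We prove this theorem in full, for each alphabet with at least two elements, together with everything on which it rests.

The results in [2] are stated without proofs. The closest other works are Rudakov's journal article [3] on the same two kinds of restrictions, and Zorin's paper [4] on the functional restrictions that correspond to particular symmetric ones. I have not had the full texts of [3] and [4], so I cannot offer a line-by-line comparison with the arguments there.

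The proof starts by rewriting admissibility in terms of partial bijections between the lists of inputs. These bijections are the input isomorphisms of the theory of coupled cell networks ([5]; see also §§3 and 4 of [6]), from which I borrow this point of view. Theorems 1 and 2 below are the base criteria of [2], and follow by the standard device of defining a function by a table. The contribution of the note is the proof of Theorem 4, which takes one construction in each direction. For sufficiency, partial bijections are glued into a permutation. For necessity, one partial bijection is iterated until it leaves its domain. No induction or description of the group is needed, and no outside result is used.

Fix positive integers $q$ and $l$, and put $S=\{1,\dots,q\}\times\{1,\dots,l\}$. A matrix over a set $A$ is a mapping $a\colon S\to A$, and $\mathfrak C(A)$ is the set of these matrices. We read a tuple in $\mathfrak C^p(A)$ as one matrix over $A^p$. The category $\Psi^{q,l}$ has the sets $\mathfrak C^p(A)$ as objects and all mappings between them as morphisms.

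**DEFINITION 1.** Let $|A|>1$. A set $X\subseteq\mathfrak C(A)$ is a *base* for a subcategory $\Psi$ of $\Psi^{q,l}$ if every $b\in\mathfrak C(A)$ has the form $u(a)$, where $p\ge0$, $a\in X^p$, and $u\colon\mathfrak C^p(A)\to\mathfrak C(A)$ is a morphism of $\Psi$.

Whenever bases are discussed, it is understood that $|A|>1$. (The definition in [2] formally allows $A=\varnothing$ too. In that case $\mathfrak C(A)$ is empty and is a base for every category, so Theorem 4 is unaffected.)

A permutation $g$ of $S$ acts on matrices, and hence on tuples, by $a\mapsto a\circ g$. For a group $\sigma$ of permutations of $S$, the *symmetric category* $\Sigma$ consists of the mappings $u$ such that $u(a\circ g)=u(a)\circ g$ for all $a$ and all $g\in\sigma$.

**DEFINITION 2.** A *functional signature* $\varphi$ assigns to each $x\in S$ a label $\lambda(x)$ and a linearly ordered subset $S_x=(s(x,1),\dots,s(x,z(x)))$ of $S$, in such a way that $\lambda(x)=\lambda(y)$ implies $z(x)=z(y)$.

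For points $x,y$ with the same label there is thus a bijection
$$\theta_{xy}\colon S_x\to S_y,\qquad s(x,k)\mapsto s(y,k),$$
whose inverse is $\theta_{yx}$.

**DEFINITION 3.** The signature $\varphi$ is *admissible* if the following hold whenever $\lambda(x)=\lambda(y)$, $v\in S_x$, and $1\le k\le z(v)$:

1. $x\in S_x$;
2. $\theta_{xy}(x)=y$;
3. $\lambda(\theta_{xy}(v))=\lambda(v)$;
4. $S_v\subseteq S_x$;
5. $\theta_{xy}(s(v,k))=s(\theta_{xy}(v),k)$.

These are the five conditions of Definition 5 in [2], in the same order. The last is written there as the equivalence of $s(s(x,m),k)=s(x,n)$ and $s(s(y,m),k)=s(y,n)$; putting $v=s(x,m)$ gives (5). From now on $\varphi$ is admissible.

The *view* of a matrix $a$ from a point $x$ is the tuple
$$a\langle x\rangle=\bigl(\lambda(x);\,a(s(x,1)),\dots,a(s(x,z(x)))\bigr).$$
Thus $a\langle x\rangle=a'\langle y\rangle$ means that $\lambda(x)=\lambda(y)$ and $a=a'\circ\theta_{xy}$ on $S_x$. The *functional category* $\Phi$ consists of the mappings of the form
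$$u(a)(x)=f(a\langle x\rangle),$$
where $f$ is an arbitrary function on views. This is the definition of [2], with the functions $f^r_k$ collected into one.

To see that $\Phi$ is a category, suppose that $a\langle x\rangle=a'\langle y\rangle$. Then $a(x)=a'(y)$ by (1) and (2), so the identity mappings belong to $\Phi$. By (3)–(5), $a\langle v\rangle=a'\langle\theta_{xy}(v)\rangle$ for all $v\in S_x$. Hence $u(a)\langle x\rangle=u(a')\langle y\rangle$ for every $u$ in $\Phi$, which gives closure under composition.

**THEOREM 1.** *A set $X\subseteq\mathfrak C(A)$ is a base for $\Sigma$ if and only if the identity is the only element of $\sigma$ that fixes every matrix in $X$.*

PROOF. If $g\in\sigma$ fixes every matrix in $X$, it fixes $u(a)$ for all $a\in X^p$ and all $u$ in $\Sigma$. When $X$ is a base, $g$ therefore fixes all of $\mathfrak C(A)$, and is the identity because $|A|>1$.

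Conversely, since $\sigma$ is finite, we can choose $a\in X^p$ fixed by no nonidentity element of $\sigma$. The tuples $a\circ g$, $g\in\sigma$, are then distinct. Given $b$, put $u(a\circ g)=b\circ g$, and send all tuples outside this orbit to one constant matrix. Then $u$ belongs to $\Sigma$ and $u(a)=b$. ∎

**THEOREM 2.** *For an admissible signature, a set $X\subseteq\mathfrak C(A)$ is a base for $\Phi$ if and only if for each pair $x\ne y$ with the same label some $a\in X$ satisfies $a\langle x\rangle\ne a\langle y\rangle$.*

PROOF. If the condition fails for $x,y$, then $u(a)(x)=u(a)(y)$ for all $a\in X^p$ and all $u$ in $\Phi$, so $X$ is not a base. If it holds, choose one matrix for each pair. This gives $a\in X^p$ whose views $a\langle x\rangle$, $x\in S$, are distinct. Given $b$, put $f(a\langle x\rangle)=b(x)$ and extend $f$ arbitrarily. ∎

We now compare the two kinds of categories.

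**DEFINITION 4.** A subcategory $\Psi_1$ of $\Psi_2$ is *Γ-complete* in $\Psi_2$ if all bases for $\Psi_2$ are bases for $\Psi_1$.

**DEFINITION 5.** The group $\sigma_\varphi$ consists of the permutations $g$ of $S$ such that
$$\lambda(g(v))=\lambda(v),\qquad g(s(v,k))=s(g(v),k)\tag{6}$$
for all $v\in S$ and $1\le k\le z(v)$. Its symmetric category is denoted by $\Sigma_\varphi$.

Observe that (3) and (5) say precisely that $\theta_{xy}$ satisfies (6) at every point of its domain.

**THEOREM 3.** *For an admissible signature, $\Phi$ is a subcategory of $\Sigma$ if and only if $\sigma\subseteq\sigma_\varphi$.*

PROOF. For $g\in\sigma_\varphi$, equations (6) give $(a\circ g)\langle x\rangle=a\langle g(x)\rangle$, so every $u$ in $\Phi$ commutes with $g$. Conversely, suppose that $g$ commutes with the morphism $u(a)(x)=a\langle x\rangle$, defined on $\mathfrak C(S)$. Taking for $a$ the identity mapping of $S$, we obtain (6). ∎

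REMARK. The English text of [2] prints this inclusion the other way round, which cannot be intended. If $|S|>1$, $S_x=(x)$ for all $x$, $\lambda$ is constant, and $\sigma$ is trivial, then $\Sigma=\Psi^{q,l}$ contains $\Phi$, whereas $\sigma_\varphi$ is the full symmetric group.

Call a point of $S$ *solitary* if no other point has its label.

**THEOREM 4.** *Let $\varphi$ be an admissible functional signature. Then $\Phi$ is a Γ-complete subcategory of $\Sigma_\varphi$ if and only if, for all $x,w\in S$,*
$$S_x\subsetneq S_w\ \Longrightarrow\ x\text{ is solitary}.\tag{7}$$
*Moreover, if (7) fails, then over every set $A$ with $|A|>1$ there is a base for $\Sigma_\varphi$ that is not a base for $\Phi$.*

PROOF. By Theorem 3, $\Phi$ is a subcategory of $\Sigma_\varphi$.

*Sufficiency.* Assume (7). Then *two distinct members of the family $\{S_w:w\in S\}$, regarded as unordered sets, meet only in solitary points.* Indeed, if $v$ lies in both, then by (4) the set $S_v$ is contained in both, and so is a proper subset of at least one.

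Let $X$ be a base for $\Sigma_\varphi$, and let $x\ne y$ have the same label. Define $g\colon S\to S$ on the members of the family by
$$g=\begin{cases}\theta_{xy}&\text{on }S_x,\\ \theta_{yx}&\text{on }S_y,\text{ if }S_y\ne S_x,\\ \mathrm{id}&\text{on every other member.}\end{cases}$$
The members cover $S$ by (1). The pieces agree on overlaps, because by (3) each piece fixes the solitary points of its domain. The images of the pieces are again all the members, so $g$ is onto and hence is a permutation. On each $S_v$ it coincides with a piece satisfying (6) at $v$, so $g\in\sigma_\varphi$. Finally, $g(x)=y\ne x$ by (2).

By Theorem 1, some $a\in X$ has $a\circ g\ne a$. If $a\langle x\rangle=a\langle y\rangle$, each piece of $g$ would preserve the values of $a$, giving $a\circ g=a$. Hence $a\langle x\rangle\ne a\langle y\rangle$, and $X$ is a base for $\Phi$ by Theorem 2.

*Necessity.* Suppose that $S_x\subsetneq S_w$ and that $y\ne x$ has the label of $x$. Write $\theta=\theta_{xy}$. For $v\in S$, let $e(v)$ be the first term of the sequence $v,\theta(v),\theta^2(v),\dots$ that lies outside $S_x$; if the sequence never leaves $S_x$, put $e(v)=x$. Then
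$$e\circ\theta=e\ \text{ on }S_x,\qquad e=\mathrm{id}\ \text{ outside }S_x.\tag{8}$$
Given $A$ with $|A|>1$, put $X=\{h\circ e\mid h\colon S\to A\}$. By the first equality in (8), $a\langle x\rangle=a\langle y\rangle$ for all $a\in X$. By Theorem 2, $X$ is not a base for $\Phi$.

Let $g\in\sigma_\varphi$ fix every matrix in $X$. The mappings $h$ separate the points of $S$, so $e\circ g=e$. The second equality in (8) then shows that
$$g(v)=v\quad\text{whenever both }v\text{ and }g(v)\text{ lie outside }S_x.\tag{9}$$
This applies to $w$, since $z(g(w))=z(w)>z(x)$, while by (4) every $v\in S_x$ has $z(v)\le z(x)$. Thus $g(w)=w$. By (6), $g$ fixes every point of $S_w$, and in particular every point of $S_x$. It therefore maps the complement of $S_x$ to itself, and is the identity there by (9). By Theorem 1, $X$ is a base for $\Sigma_\varphi$. ∎
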